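\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\claim}[1]{\par\smallskip\noindent\emph{Claim #1:}\ }
\newcommand{\claimproof}[1]{\par\noindent\emph{Proof of Claim #1:}\ }
\renewcommand{\H}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sig}{\mathsf{s}}

\begin{document}
\begin{frontmatter}

\title{Nonexistence for State-Dependent Sweeping Processes with Pointwise
Constraints, with applications to elastoplastic rods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that positive hardening does not guarantee the existence of
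quasistatic evolutions in plasticity. We consider a one-dimensional rod with a
polyhedral yield cone and a constant, positive definite, possibly nonsymmetric
hardening matrix. Its evolution is a convex state-dependent sweeping process
in $L^2$ with a contractive dependence on the state. For two stress components
and two facets, we prove that a solution exists for every admissible load if
and only if the hardening moduli satisfy $h_{11}h_{22}+h_{12}h_{21}\geq 0$.
Otherwise, for some $C^\infty$ load, there is no absolutely continuous
solution on any interval $[0,t_*]$. For three or more stress components, the
same failure occurs for every nonsymmetric hardening matrix, with a suitable
cone and a sufficiently stiff rod. Hence, in that case, symmetry is necessary
and sufficient for solvability with all cones, stiffnesses and loads.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Sweeping processes describe a point dragged by a moving set \cite{Moreau}. In
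elastoplasticity, where they originated, the point is a field in $L^2$ and the
set is given by a constraint at each material point. When the material law
does not derive from a potential, the set depends on the state. The general
existence theory for this case, from Kunze and Monteiro Marques \cite{KMM} to
the Volterra sweeping processes of P\'erez-Aros, Torres-Valdebenito and
Vilches \cite{PTV}, needs a compactness property that pointwise constraints in
$L^2$ do not have. The Galerkin-like method of \cite{JV,PTV} isolates the
difficulty: approximate solutions exist without compactness, and they yield a
solution once their values are relatively compact. Since each material point
obeys a finite-dimensional law, one may hope that this compactness is
automatic. In this paper, we show that it is not, and that existence itself
fails for the simplest structure.

Let $\Omega=(0,1)$ be a rod with displacement $u$, stress $\sigma$ and plastic
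strain $p$, all with values in $\R^m$. Under linear kinematic hardening, its
quasistatic evolution is governed by
\[
\sigma=E(u_\xi-p),\qquad \sigma_\xi+f=0,\qquad \dot p\in N(K;\sigma-Hp),
\]
with $u(t,0)=0$ and $u(t,1)=w(t)$. Here $K$ is the closed convex yield set,
the stiffness $E$ is symmetric and positive definite, and the hardening matrix
satisfies $x\cdot Hx>0$ for $x\neq0$. Let $\ell$ be the stress of the purely
elastic rod under the same data. Then $\sigma=\ell-E\int_\Omega p$, and the
problem becomes
\begin{equation}\label{P}
\left\{
\begin{aligned}
\dot p(t,\xi)&\in N\Big(K;\,\ell(t,\xi)-Hp(t,\xi)-E\int_\Omega p(t,\eta)\,d\eta\Big)
&&\text{a.e. }(t,\xi),\\
p(0)&=0.
\end{aligned}
\right.
\end{equation}
We call $\ell$ the \emph{load}. Every smooth load comes from smooth data,
namely $f=-\ell_\xi$ and $w=E^{-1}\int_\Omega\ell$. We take for $K$ a
polyhedral cone with outer normals $n_\alpha$, which models a corner of the
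yield surface.

Positive definiteness of the hardening is the classical stability condition of
Hill \cite{Hill}. It makes every implicit time step uniquely solvable and
bounds $\dot p$ in terms of $\dot\ell$. If $H$ is also symmetric, the
evolution is well posed (see, e.g., \cite{HanReddy}). For laws without a
potential, existence has mostly been studied after a regularization of the
model (see, e.g., \cite{CNO,FM}). Failure of strong solvability is known when
hardening is absent or degenerate \cite{Gudoshnikov}. We know of no earlier
example of nonexistence for a material with constant, positive definite
hardening.

In the first part of the paper, we prove a Compactness Principle
(Theorem~\ref{compactness}): if the law of a single material point has at most
one solution, then the Galerkin approximations of \eqref{P} are relatively
compact and \eqref{P} is solvable. This part is elementary.

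The second part contains the main result, a Nonexistence Principle
(Theorem~\ref{main}). Each facet of $K$ defines an oblique projection of
$\R^m$. Suppose that a product of these projections has a simple dominant
eigenvalue less than $-1$, and that an irreducibility condition and a damping
condition hold. Then there is a $C^\infty$ load for which \eqref{P} has no
local solution. The idea is to use the rod as an analog computer. A finite
sequence of load pulses tests whether the plastic strain oscillates on a given
spatial scale, and overwrites it with an oscillating pattern if it does not.
We run such tests on time intervals accumulating at $t=0$. A solution would
pass all of them, and no measurable function oscillates on every scale.

In the third part, we combine both principles and obtain two sharp results.
\begin{itemize}
\item Let $m=2$, let $K$ have two facets and set
$h_{\alpha\beta}:=n_\alpha\cdot Hn_\beta$. For any stiffness $E$, problem
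\eqref{P} is solvable for all admissible loads if and only if
$h_{11}h_{22}+h_{12}h_{21}\geq0$ (Theorem~\ref{two}).
\item Let $m\geq3$. Problem \eqref{P} is solvable for all polyhedral cones,
stiffnesses and admissible loads if and only if $H$ is symmetric
(Theorem~\ref{symmetry}).
\end{itemize}
In particular, the compactness hypothesis of \cite{KMM} and
\cite[Theorem~5.1]{PTV} cannot be dropped even for a continuum of identical
finite-dimensional processes coupled only through their mean. Our results
concern rods; we make no claim for bodies of higher dimension.

The law of one material point is a Skorokhod problem with oblique reflection,
and its behavior is known. For two facets, the threshold for uniqueness comes
from \cite{HR,Mandelbaum,BEK,BB}. The amplification of a perturbation by
infinitely many load cycles is the mechanism of the nonuniqueness examples in
\cite{Mandelbaum,BEK,Ballard}, and the role of products of oblique projections
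appears in \cite{KV}. What is new here is that this instability destroys
\emph{existence} for the structure. The escape to ever finer scales is in the
spirit of the counterexamples to Peano's theorem \cite{Yorke,Godunov} and of
large games without pure equilibria \cite{KRS}. Overwriting a function piece
by piece is a device from the theory of decomposable sets \cite{BC}.

Sections~\ref{sec-prelim} and \ref{sec-hyp} contain the preliminaries, the
assumptions and some lemmas. Section~\ref{sec-galerkin} treats the Galerkin
approximations. Section~\ref{sec-reduction} reduces the dynamics to a discrete
calculus, which is used in Section~\ref{sec-nonex} to prove the main result.
Section~\ref{sec-appl} gives the applications.

\section{Mathematical preliminaries}\label{sec-prelim}

We write $\H:=L^2(\Omega;\R^m)$ and $\X:=L^\infty(\Omega;\R^m)$, and
$\|\cdot\|_s$ for the norm of $L^s$. Subsets of $\Omega$ are measurable and of
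positive measure. For $I\subset\Omega$, we set
$\pi_Ix:=(x-|I|^{-1}\int_Ix)1_I$. The normal cone $N(K;x)$ is that of convex
analysis, and is empty for $x\notin K$. Throughout, $H$ and $E$ are as in the
introduction, and
\[
q(X):=E\int_\Omega X,\qquad MX:=HX+q(X).
\]
A load is \emph{admissible} if $\ell\in H^1(0,T;\H)$ and $\ell(0)\in K$ a.e. A
\emph{solution} on $[t_0,t_1]$ is a function
$p\in\operatorname{AC}([t_0,t_1];\H)$ with $\dot p\in N(K;\ell-Mp)$ a.e.

\subsection{Elements of sweeping processes}

Let $K$ be a closed convex cone and $\mathcal K:=L^2(\Omega;K)$. Since $M$ is
bounded and coercive, $L:=\|\Id-\varepsilon M\|<1$ for small $\varepsilon>0$.
The inclusion in \eqref{P} is equivalent to the sweeping process
\begin{equation}\label{sweep}
\dot p\in-N(C(t,p);p),\qquad
C(t,p):=\varepsilon\ell(t)+(\Id-\varepsilon M)p-\mathcal K .
\end{equation}
We recall the following result (see \cite{KMM} and \cite[Theorem~5.1]{PTV}).

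\begin{proposition}\label{finite}
Let $C(t,x)$ be nonempty closed convex subsets of a finite-dimensional Hilbert
space. Assume that the Hausdorff distance between $C(t,x)$ and $C(s,y)$ is at
most $|\zeta(t)-\zeta(s)|+L\|x-y\|$, with $\zeta$ absolutely continuous and
$L<1$. If $x_0\in C(0,x_0)$, then $\dot x\in-N(C(t,x);x)$, $x(0)=x_0$, has an
absolutely continuous solution on $[0,T]$.
\end{proposition}

\subsection{A priori estimates}

\begin{lemma}\label{apriori}
Let $K$ be closed and convex and $\ell\in H^1(t_0,t_1;\H)$. There is
$C_*\geq1$, depending only on $H$ and $E$, such that every solution satisfies
\[
|\dot p(t,\xi)|\leq\tfrac12C_*\big(|\dot\ell(t,\xi)|+\|\dot\ell(t)\|_2\big)
\leq C_*\|\dot\ell(t)\|_\infty\quad\text{a.e.}
\]
If $K$ is a cone and $\dot\ell\in K$ a.e., then $p$ is constant in time.
\end{lemma}

\begin{proof}
For a.e. $\xi$, the curve $(\ell-Mp)(\cdot,\xi)$ is absolutely continuous and
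stays in $K$. Its derivative, where it exists, is orthogonal to the normal
cone. Hence $\dot p\cdot M\dot p=\dot p\cdot\dot\ell$ a.e. Integration over
$\Omega$ gives $\|\dot p\|_2\leq C\|\dot\ell\|_2$, which bounds $q(\dot p)$.
The estimate follows from
$\dot p\cdot H\dot p=\dot p\cdot(\dot\ell-q(\dot p))$. In the last case
$\dot p\cdot\dot\ell\leq0$, so $\dot p=0$ by coercivity.
\end{proof}

\section{Technical assumptions and technical lemmas}\label{sec-hyp}

The following assumption is in force from now on.
\begin{itemize}
\item[$(\H^K)$] $K=\{x\colon n_\alpha\cdot x\leq0\text{ for all }\alpha\}$ for
a finite family of at least two unit vectors, and each inequality defines a
facet. That is, there are vectors $z_\alpha$ with $n_\alpha\cdot z_\alpha=0$
and $n_\beta\cdot z_\alpha\leq-1$ for $\beta\neq\alpha$.
\end{itemize}
We set $z_0:=\sum_\alpha z_\alpha$, so that $n_\beta\cdot z_0\leq-1$ for all
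$\beta$. For a positive definite matrix $A$, symmetric or not, consider the
projections
\[
\Pi_\alpha(A)x:=x-\frac{n_\alpha\cdot Ax}{n_\alpha\cdot An_\alpha}\,n_\alpha,
\qquad \Pi_\alpha:=\Pi_\alpha(H).
\]
The Nonexistence Principle uses three more assumptions.
\begin{itemize}
\item[$(\H_1)$] The vectors $n_\alpha$ span $\R^m$, and the directed graph
with an edge $\alpha\to\beta$ whenever $n_\alpha\cdot Hn_\beta\neq0$ is
strongly connected.
\item[$(\H_2)$] There is a product
$W(A):=\Pi_{\alpha_r}(A)\cdots\Pi_{\alpha_1}(A)$ such that $W:=W(H)$ has an
algebraically simple eigenvalue $-\gamma<-1$, and its other eigenvalues have
modulus less than $\gamma$.
\item[$(\H_3)$] The matrices $W(H+E/2)$ and $W(H+E)$ have spectral radius less
than $\gamma$.
\end{itemize}

\begin{remark}\label{stiff}
Under $(\H_2)$, assumption $(\H_3)$ holds for $E=\kappa E_0$, with $E_0$ any
stiffness and $\kappa$ large. Indeed, as $\kappa\to\infty$, both matrices tend
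to $W(E_0)$, which is a product of $E_0$-orthogonal projections.
\end{remark}

Under $(\H_2)$, fix $v,v^*$ with $Wv=-\gamma v$, $W^\top v^*=-\gamma v^*$ and
$v^*\cdot v=1$. Then $(-\gamma)^{-n}W^nx\to(v^*\cdot x)v$. Set
$W_i:=\Pi_{\alpha_i}\cdots\Pi_{\alpha_1}$ and $a_i:=v^*\cdot W_iv$. Since
$a_0=1$ and $|a_r|>1$, we can fix $l$ with $|a_{l-1}|<|a_l|$. Write
$\omega:=\alpha_l$. Then $W_lv=W_{l-1}v+\theta n_\omega$ with $\theta\neq0$.
Changing the signs of $v$ and $v^*$ if needed, we assume that $\theta>0$. With
$\varsigma:=a_{l-1}/a_l\in(-1,1)$, one has, for $x\in\R$,
\begin{equation}\label{fold}
v^*\cdot\big(xW_{l-1}v+\theta x^+n_\omega\big)=a_l\,\phi(x),
\qquad \phi(x):=\varsigma x+(1-\varsigma)x^+ .
\end{equation}
We call $\phi_c(x):=c+\phi(x-c)$ the \emph{fold} at level $c$. It fixes every
$x\geq c$.

\begin{lemma}\label{folds}
On each bounded interval, $x\mapsto\max\{x,c\}$ is a uniform limit of finite
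compositions of folds at levels $c'\leq c$.
\end{lemma}

\begin{proof}
If $\varsigma\geq0$, iterate $\phi_c$. If $\varsigma<0$, let the level start
below the interval and increase to $c$ in steps of length at most
$\varepsilon$. After the fold at level $c'$, every point lies in
$[c',\infty)$, and those which have moved lie in $[c',c'+\varepsilon]$.
\end{proof}

\begin{lemma}\label{onefacet}
Let $\ell$ be smooth. Let $\bar p$ be a solution such that, for some $\alpha$
and $\delta>0$, one has $n_\beta\cdot(M\bar p-\ell)\geq\delta$ for all
$\beta\neq\alpha$. Then $\bar p$ is the only solution with its initial value.
\end{lemma}

\begin{proof}
Let $p$ be a solution which agrees with $\bar p$ at some time. By
Lemma~\ref{apriori}, the facets $\beta\neq\alpha$ stay inactive for $p$ during
a short time afterwards. There $p-\bar p=y\,n_\alpha$ with $y$ scalar. By
monotonicity of the normal cone,
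$(n_\alpha\cdot Hn_\alpha)\int y^2+(n_\alpha\cdot En_\alpha)(\int y)^2$ is
nonincreasing. Hence $y=0$, and the result follows by continuation.
\end{proof}

We now describe the oscillation test. Let $U:=(0,1/2)$ be divided into $\nu$
equal intervals $I_1,\dots,I_\nu$. For $x\in L^1(U)$, set
\[
d_\nu(x):=\int_U\big||x|-1\big|+\sum_{i=1}^\nu\Big|\int_{I_i}x\Big| .
\]
This functional is $2$-Lipschitz on $L^1(U)$, and $d_\nu\leq d_{\nu'}$ when
$\nu$ divides $\nu'$. Let $[x]$ be the truncation of $x$ to $[-1,1]$. Let
$\chi_i$ equal $1$ on the left half of $I_i$, $-1$ on the right half, and $0$
elsewhere. Define
\[
F_\nu(x):=\Big[\,[x]+\sum_{i=1}^\nu\tau_i\chi_i\Big],\qquad
\tau_i:=2\big(\nu^2d_\nu([x])-i+1\big)^+ .
\]

\begin{lemma}\label{test}
For every $x\in L^1(U)$, one has $d_\nu(F_\nu(x))\leq2/\nu$ and
$\|F_\nu(x)-x\|_1\leq4\nu^2d_\nu(x)$.
\end{lemma}

\begin{proof}
On $I_i$, the function $F_\nu(x)$ equals $\chi_i$ if $\tau_i\geq2$, and $[x]$
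if $\tau_i=0$. In the first case, $I_i$ contributes nothing to
$d_\nu(F_\nu(x))$. If $d_\nu([x])\geq1/\nu$, every index is in the first case.
Otherwise, at most one index has $0<\tau_i<2$, and it contributes at most
$|I_i|$. The remaining ones contribute at most $d_\nu([x])<1/\nu$. This proves
the first inequality. Next, $\|x-[x]\|_1\leq d_\nu(x)$, so
$d_\nu([x])\leq3d_\nu(x)$. The second inequality follows from
$\|F_\nu(x)-[x]\|_1\leq\nu^2d_\nu([x])$.
\end{proof}

\section{Galerkin method for pointwise constraints}\label{sec-galerkin}

Let $P_n$ be the orthogonal projector of $\H$ onto the functions which are
constant on the dyadic intervals of length $2^{-n}$. Its range is invariant
under $M$, and $P_n\mathcal K\subset\mathcal K$. Let $\ell$ be admissible. By
\eqref{sweep} and Proposition~\ref{finite}, problem \eqref{P} with load
$P_n\ell$ has a solution $p_n$ with values in that range. We call $(p_n)$
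\emph{Galerkin approximations}. Consider the following property of a material
point.
\begin{itemize}
\item[$(\H^{\rm u})$] For every $\sigma\in H^1(0,T;\R^m)$, the problem
$\dot y\in N(K;\sigma-Hy)$, $y(0)=0$, has at most one absolutely continuous
solution.
\end{itemize}

\begin{theorem}[Compactness Principle for pointwise constraints]
\label{compactness}
Assume $(\H^K)$ and $(\H^{\rm u})$, and let $\ell$ be admissible. Then every
sequence of Galerkin approximations is relatively compact in $C([0,T];\H)$,
and its limit points solve \eqref{P}.
\end{theorem}

\begin{proof}
Start from any subsequence. Passing to a further one, we may assume that
$P_n\ell(\cdot,\xi)\to\ell(\cdot,\xi)$ in $H^1(0,T;\R^m)$ for a.e. $\xi$, with
norms dominated by a function in $L^2(\Omega)$. By Lemma~\ref{apriori}, we may
also assume that $q(p_n)\to\bar q$ uniformly, with
$\bar q\in H^1(0,T;\R^m)$. The same lemma bounds $p_n(\cdot,\xi)$ in
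$H^1(0,T;\R^m)$ by a function of $\xi$ in $L^2(\Omega)$.

The relation $\dot y\in N(K;z)$ means that $z\in K$, that $\dot y$ lies in the
polar cone, and that $\int_0^T\dot y\cdot z=0$. It is preserved when $z$
converges uniformly and $\dot y$ weakly in $L^2$. Thus, for a.e. $\xi$, every
uniform limit point of $p_n(\cdot,\xi)$ solves the problem in
$(\H^{\rm u})$ with $\sigma=\ell(\cdot,\xi)-\bar q$. Hence $p_n(\cdot,\xi)$
converges uniformly to its unique solution $p(\cdot,\xi)$. By dominated
convergence, $p_n\to p$ in $C([0,T];\H)$. Therefore $\bar q=q(p)$, and
$p\in H^1(0,T;\H)$ solves \eqref{P}.
\end{proof}

\section{Reduction to pulses and programs}\label{sec-reduction}

In this section we assume $(\H_1)$--$(\H_3)$. A constant is \emph{structural}
if it depends only on $H$, $E$, $K$ and the choices made in
Section~\ref{sec-hyp}. We write $h_\alpha:=n_\alpha\cdot Hn_\alpha$ and
$e_\alpha:=n_\alpha\cdot En_\alpha$.

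\subsection{Pulses}

For $c\in L^\infty(\Omega)$, the \emph{pulse} on the facet $\alpha$ with
\emph{profile} $c$ is the map $S_{\alpha,c}\colon\X\to\X$ given by
$S_{\alpha,c}X:=X+\delta n_\alpha$, where
\begin{equation}\label{pulse}
h_\alpha\delta=\Big(c-n_\alpha\cdot MX-e_\alpha\int_\Omega\delta\Big)^+ .
\end{equation}
Equivalently, $\delta\geq0$ and $n_\alpha\cdot MS_{\alpha,c}X\geq c$, with
equality where $\delta>0$. Integrating \eqref{pulse} gives a scalar equation
for $\int\delta$ whose left side is increasing and whose right side is
nonincreasing. Hence $\delta$ exists, is unique, and does not decrease when a
positive constant is added to $c$. Moreover, $S_{\alpha,c}X$ is Lipschitz in
$(c,X)$ for the $L^1$ norms and for the $L^\infty$ norms. For $Y\in\X$ and
$\lambda>0$, one has
\begin{equation}\label{conj}
S_{\alpha,\;\lambda c+n_\alpha\cdot MY}(Y+\lambda X)=Y+\lambda S_{\alpha,c}X .
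\end{equation}

We say that a smooth load \emph{runs through} a list of functions if it goes
monotonically along the straight segment from each function to the next. Let
$C_0:=2+\|M\|_{\X\to\X}$.

\begin{lemma}\label{realization}
Let $S_i=S_{\beta_i,c_i}$, $i=1,\dots,k$, be pulses with smooth profiles, and
let $B_i>0$ satisfy $\|c_i\|_\infty\leq B_i$. Set
\[
\ell_i^-:=c_in_{\beta_i}+C_0B_iz_0,\qquad
\ell_i^+:=c_in_{\beta_i}+C_0B_iz_{\beta_i}.
\]
Suppose that on $[t_0,t_1]$ the load runs through
$\ell(t_0),\ell_1^-,\ell_1^+,\dots,\ell_k^-,\ell_k^+$, with
$\|\ell(t_0)\|_\infty\leq B_1$. Let $p$ be a solution and set
$p^i:=S_i\cdots S_1p(t_0)$. If $\|p^{i-1}\|_\infty,\|p^i\|_\infty\leq B_i$ for
all $i$, then $p(t_1)=p^k$.
\end{lemma}

\begin{proof}
Since $\ell_1^--\ell(t_0)$ takes values in $K$, Lemma~\ref{apriori} shows that
$p$ is constant on the first segment. If $\|X\|_\infty\leq B_i$, then
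$n_\beta\cdot(MX-\ell_i^-)\geq B_i$ for all $\beta$, and
$n_\beta\cdot(MX-\ell_i^+)\geq B_i$ for $\beta\neq\beta_i$.

Between $\ell_i^-$ and $\ell_i^+$, one has
$n_{\beta_i}\cdot\ell=c_i-\tau(t)$, where $\tau$ decreases to $0$. The path
$S_{\beta_i,c_i-\tau(t)}p^{i-1}$ goes monotonically from $p^{i-1}$ to $p^i$ in
the direction $n_{\beta_i}$. The facet $\beta_i$ is active wherever the path
has moved, and the other facets are uniformly inactive. So this path is a
solution, and it is the only one by Lemma~\ref{onefacet}. Between $\ell_i^+$
and $\ell_{i+1}^-$, the constant path $p^i$ is a solution by convexity, and
Lemma~\ref{onefacet} applies again.
\end{proof}

\begin{definition}
A \emph{program} is a finite composition of pulses, translations by elements
of $\X$, and multiplications by positive numbers. It is \emph{smooth}
(respectively, \emph{homogeneous}) if its profiles and translations are
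$C^\infty$ on $[0,1]$ (respectively, constant).
\end{definition}

For $I\subset\Omega$, let $S^I_\alpha X:=X+\delta n_\alpha$, where $\delta=0$
outside $I$ and \eqref{pulse} holds on $I$ with $c=0$. Define the linear map
$L_\alpha^I$ in the same way without the positive part, so that
$n_\alpha\cdot ML^I_\alpha X=0$ on $I$. On any bounded subset of $\X$, both
maps agree with programs. Indeed, for large $\kappa$,
\begin{equation}\label{linear}
S_\alpha^IX=S_{\alpha,-\kappa1_{\Omega\setminus I}}X,\qquad
L_\alpha^IX=S_\alpha^I(X-\kappa1_In_\alpha).
\end{equation}

We shall use the following description of $L_\alpha^I$. Put $H_I:=H+|I|E$ and
$y_*:=-H_I^{-1}E\int_{\Omega\setminus I}X$, and let $y$ be the mean of $X$ on
$I$. On $I$, one has $MX=H\pi_IX+H_I(y-y_*)$. Hence $L^I_\alpha$ acts by
\begin{equation}\label{split}
\pi_IX\mapsto\Pi_\alpha\pi_IX,\qquad y-y_*\mapsto\Pi_\alpha(H_I)(y-y_*).
\end{equation}
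Set $\Phi_I:=L^I_{\alpha_r}\cdots L^I_{\alpha_1}$ and
$Q_IX:=\pi_I(v^*\cdot X)\,v$. By \eqref{split}, $(\H_2)$ and $(\H_3)$,
\begin{equation}\label{amplify}
(-\gamma)^{-n}\Phi_I^n\to Q_I\quad
\text{in operator norm on $\X$, for $I=U$ and $I=\Omega$}.
\end{equation}
The \emph{signal} of $X$ is $\sig(X):=\pi_U(v^*\cdot X)$. By \eqref{split},
$\sig(\Phi_\Omega X)=-\gamma\,\sig(X)$.

\subsection{Programmable maps}

Material points interact only through $q$. The next lemma shows that an unused
part of the rod can cancel or magnify this interaction.

\begin{lemma}\label{bus}
Let $R\subset\Omega$, $b\geq0$ and $\varepsilon>0$. There is a finite product
$G$ of maps $L^J_\alpha$ with $J\subset R$ such that
$|q(GX)-b\,q(X)|\leq\varepsilon|q(X)|$ whenever $X=0$ on $R$.
\end{lemma}

\begin{proof}
Let $\mathfrak S$ be the set of matrices $A$ for which the statement holds,
for all $R$ and $\varepsilon$, with $Aq(X)$ in place of $b\,q(X)$. This set is
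closed. Splitting $R$ in two shows that it is stable under products.

Let $J\subset R$ have measure $\mu$. Apply a product of maps $L_\alpha^J$, and
let $V$ be the corresponding product of the matrices $\Pi_\alpha(H+\mu E)$. By
\eqref{split}, the vector $q(X)$ is multiplied by
\[
\Id+\mu E(V-\Id)(H+\mu E)^{-1}.
\]
For small $\mu$, the matrix $W(H+\mu E)$ has a simple dominant eigenvalue
$-\gamma_\mu<-1$, and this eigenvalue and its spectral projection are
continuous in $\mu$. Given $t\neq0$, let $n\to\infty$ with $(-1)^nt>0$. The
intermediate value theorem gives $\mu_n\to0$ with
$\mu_n\gamma_{\mu_n}^n=|t|$. Then $\mu_nW(H+\mu_nE)^n\to t\,vv^{*\top}$.
Consequently,
\[
\Id+tEV'vv^{*\top}V''H^{-1}\in\mathfrak S
\]
for all $t\in\R$ and all products $V',V''$ of the matrices $\Pi_\alpha$,
including the empty product. The linear span of these products is an algebra
containing each $n_\alpha n_\alpha^\top H$. By $(\H_1)$, it contains each
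$n_\alpha n_\beta^\top H$, and hence every matrix. Thus we can write
$\Id=\sum_iA_i$, where $\Id+tA_i\in\mathfrak S$ for all $t$. It follows that
$e^t\Id=\lim_k\big(\prod_i(\Id+tA_i/k)\big)^k\in\mathfrak S$. The case $b=0$
follows by letting $t\to-\infty$.
\end{proof}

We use $D:=(0,3/4)$ as a workspace and $R_0:=(3/4,1)$ as a reserve.

\begin{definition}
A Lipschitz map $F$ of $L^\infty(D;\R^m)$ into itself is \emph{programmable}
if, for all $B,\varepsilon>0$ and $R\subset R_0$, there is a program $G$ with
the following property. If $\|X\|_\infty\leq B$ and $X=0$ on $R$, then
$|GX-F(X|_D)|\leq\varepsilon$ a.e. on $D$, and $GX$ vanishes on
$R_0\setminus R$ wherever $X$ does. A map $F$ of scalar functions is
programmable if $X\mapsto F(v^*\cdot X)v$ is.
\end{definition}

Splitting $R$ shows that compositions of programmable maps are programmable.
So is a Lipschitz map which, on each bounded set, is a uniform limit of
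programmable maps.

\begin{lemma}\label{operations}
Let $I,I'\subset D$ be disjoint and $b\in\R$. The following maps of
$x\in L^\infty(D)$ are programmable:
\begin{itemize}
\item[(i)] $x\mapsto x+b1_I$;
\item[(ii)] multiplication by $-\gamma$ or by $-1/\gamma$ on $I$;
\item[(iii)] replacement of $x$ by $x^+$ on $I$;
\item[(iv)] $x\mapsto x+b\,1_{I'}\int_Ix^+$.
\end{itemize}
\end{lemma}

\begin{proof}
Set $\Pi_\alpha^+y:=y+h_\alpha^{-1}(-n_\alpha\cdot Hy)^+n_\alpha$ for
$y\in\R^m$.

\claim{1} Applying $\Pi_\alpha$ or $\Pi_\alpha^+$ pointwise on $I$ is
programmable.

\claimproof{1} Divide $I$ into finitely many sets $J$ with $|J|\leq\eta$, and
assign to them disjoint parts of $R$. For each $J$ in turn, use
Lemma~\ref{bus} with $b=0$ to make $|q|\leq\eta$. This is possible because the
states obtained so far form a bounded set. Then apply $L_\alpha^J$ or
$S_\alpha^J$. Before this step the values on $J$ are untouched, hence bounded
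by $B$. The result on $J$ therefore differs from $\Pi_\alpha X$ or
$\Pi_\alpha^+X$ by at most $C(1+B)\eta$, with $C$ structural. This proves the
claim.

\smallskip
Applying $W^n$ on $D$, with $n$ large of either parity, and rescaling, we see
that $X\mapsto t(v^*\cdot X)v$ is programmable for all $t\neq0$. This gives
(i), and multiplication by $-\gamma$ on any subset of $D$. To multiply by
$-1/\gamma$ on $I$, multiply by $-\gamma$ on $I$ and by $\gamma^2$ on
$D\setminus I$, and divide by $\gamma^2$.

For (iii), start from $xv$ and apply $W_{l-1}$ on $D$. Then apply
$\Pi_\omega^+$ on $I$, $\Pi_\omega$ on $D\setminus I$, and finally
$X\mapsto a_l^{-1}(v^*\cdot X)v$. By \eqref{fold}, this replaces $x$ by
$\phi(x)$ on $I$. We conclude by (i) and Lemma~\ref{folds}.

\claim{2} Let $\rho_I(x)$ be the solution of
$\rho=\int_I(x-e_\omega\rho/h_\omega)^+$. For $b\geq0$, the map
$x\mapsto x-b\,1_{I'}\rho_I(x)\operatorname{sign}(v^*\cdot n_\omega/a_l)$ is
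programmable.

\claimproof{2} Consider four steps: cancel $q$, apply $S^I_\omega$, multiply
$q$ by a number $b'\geq0$, and apply $L^{I'}_\omega$. By Lemma~\ref{bus}, the
first and third can be done with arbitrary accuracy. The other two depend only
on $X|_D$ and $q(X)$, in a Lipschitz way. So the exact version of these steps
defines a programmable map. We apply it to the function equal to $xW_{l-1}v$
on $I$ and to $xW_lv$ on $D\setminus I$.

By \eqref{pulse}, the second step adds $\delta n_\omega$ on $I$, with
$\int\delta=\theta\rho_I(x)$. After the third step,
$q=b'\theta\rho_I(x)En_\omega$. Since $n_\omega\cdot HW_lv=0$, the fourth step
adds on $I'$ the constant
\[
-\frac{b'\theta e_\omega}{h_\omega+e_\omega|I'|}\,\rho_I(x)\,n_\omega .
\]
Now apply $\Pi_\omega$ on $I$. As $\Pi_\omega n_\omega=0$, this gives $xW_lv$
there. Finally, apply $X\mapsto a_l^{-1}(v^*\cdot X)v$. Because
$\theta\,v^*\cdot n_\omega=a_l-a_{l-1}\neq0$, a suitable $b'$ proves the
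claim.

\smallskip
Conjugating with multiplication by $-\gamma$ on $I'$ reverses the sign in
Claim~2. Moreover, $|\rho_I(x)-\int_Ix^+|\leq C|I|^2\|x\|_\infty$. Summing
over a fine partition of $I$ yields (iv).
\end{proof}

The following result carries out the oscillation test with smooth profiles. It
is essential that the bound on the output does not depend on the bound on the
input.

\begin{proposition}\label{smoothprogram}
For all $B>0$ and $\nu\in\mathbb N$, there is a smooth program $G$ such that,
whenever $\|X\|_\infty\leq B$,
\[
\|GX\|_\infty\leq6|v|\qquad\text{and}\qquad
\|\sig(GX)-F_\nu(\sig(X))\|_{L^1(U)}\leq3/\nu .
\]
\end{proposition}

\begin{proof}
All approximations below are uniform for $\|X\|_\infty\leq B$.

\claim{1} The map $X\mapsto\pi_U\big(F_\nu(\sig(X))\big)v$ can be approximated
in $L^\infty$ by programs.

\claimproof{1} By Lemma~\ref{operations}, truncation on $U$ is programmable.
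So is adding on $I'$ any multiple of $\int_Ix$, $\int_I|x|$ or
$\int_I(x-c)^+$. Choose disjoint sets $J_0,\dots,J_\nu\subset D\setminus U$.
Given $x$ which vanishes on $D\setminus U$, truncate it on $U$ and add
$\int_{I_i}[x]$ on $J_i$ for $i=1,\dots,\nu$. Reading from $U$ and from these
sets, add on $J_0$ the number
\[
d_\nu([x])=\frac12-\int_U|[x]|+\sum_i\Big|\int_{I_i}[x]\Big| .
\]
Reading from $J_0$, add $\sum_i\tau_i\chi_i$, and truncate on $U$ again. This
programmable map produces $F_\nu(x)$ on $U$. Let $G_0$ be a program which
approximates it, with $R=R_0$. Since $Q_UX=\sig(X)v$ vanishes outside $U$, the
map $Q_UG_0Q_U$ approximates the map in the claim. By \eqref{amplify} and the
Lipschitz continuity of $G_0$, both factors $Q_U$ can be replaced by programs.
This proves the claim.

\smallskip
Note that $|\int_UF_\nu(x)|\leq d_\nu(F_\nu(x))\leq2/\nu$. By Claim~1, we can
fix a program $G_1$ such that $y^0:=\pi_\Omega(v^*\cdot G_1X)$ satisfies
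\begin{equation}\label{ideal}
\|y^0\|_\infty\leq3,\qquad
\|\pi_Uy^0-F_\nu(\sig(X))\|_{L^1(U)}\leq5/(2\nu).
\end{equation}
Approximate the profiles and translations of $G_1$ in $L^1$ by smooth
functions with no larger supremum norms. For each $\eta>0$, we get a smooth
program $G_2$ such that $y:=\pi_\Omega(v^*\cdot G_2X)$ satisfies
\[
\|y-y^0\|_1\leq\eta,\qquad\|y\|_\infty\leq B',
\]
with $B'$ independent of $\eta$. It remains to remove the large values of $y$.

Let $\mathcal C$ be the class of Lipschitz maps of $\X$ which are, on each
bounded set, uniform limits of homogeneous programs. It is stable under
composition. By \eqref{linear} and \eqref{amplify}, it contains
$L_\alpha^\Omega$ and $tQ_\Omega$ for all $t\neq0$.

\claim{2} For each $c\in\R$, some map in $\mathcal C$ sends $xv$ to
$\pi_\Omega\big(\phi_{c(x)}(x)\big)v$ for all $x$ of mean zero. Here the
number $c(x)$ is Lipschitz in $x$ for the $L^1$ norm, and $c(x)=c$ if
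$x\geq c$ a.e.

\claimproof{2} The maps $L^\Omega_{\alpha_1},\dots,L^\Omega_{\alpha_{l-1}}$
take $xv$ to $xW_{l-1}v$. Apply the pulse on the facet $\omega$ with constant
profile $-(h_\omega+e_\omega)\theta c$. By \eqref{pulse}, it adds
$\delta n_\omega$, where
\[
\delta=\theta(x-c(x))^+,\qquad
c(x):=c+\frac{e_\omega}{h_\omega}\Big(c+\frac1\theta\int_\Omega\delta\Big).
\]
If $x\geq c$, the solution is $\delta=\theta(x-c)$, so $c(x)=c$. Applying
$a_l^{-1}Q_\Omega$ and using \eqref{fold} proves the claim.

\smallskip
If $c\leq-3$, then $c(y^0)=c$, and $\phi_c(y^0)=y^0$ has mean zero. So the map
of Claim~2 replaces $y$ by $\phi_c(y)$ up to a uniform error $C\eta$, and the
result is again within $C\eta$ of $y^0$ in $L^1$. Using $-Q_\Omega$, we can
fold from above in the same way, at levels $c\geq3$. By Lemma~\ref{folds},
finitely many such folds, chosen in terms of $B'$ only, map $[-B',B']$ into
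$[-4,4]$. For small $\eta$, we thus obtain a map in $\mathcal C$ which sends
$G_2X$ to $y'v$, where $\|y'\|_\infty\leq5$ and
$\|y'-y^0\|_1\leq1/(8\nu)$. Approximating this map by a homogeneous program
and using \eqref{ideal} ends the proof.
\end{proof}

\section{Nonexistence for state-dependent sweeping processes}\label{sec-nonex}

\begin{theorem}[Nonexistence Principle]\label{main}
Assume $(\H^K)$ and $(\H_1)$--$(\H_3)$. Then there is a load
$\ell\in C^\infty([0,T]\times[0,1];\R^m)$, vanishing to infinite order at
$t=0$, such that \eqref{P} has no solution on $[0,t_*]$ for any
$t_*\in(0,T]$.
\end{theorem}

\begin{proof}
The load will consist of blocks $j=1,2,\dots$, with block $j+1$ preceding
block $j$ in time. Set $\nu_j:=2^{3^j}$.

\claim{1} There is a structural constant $C_1$ with the following property.
For all $B>0$ and $j\geq1$, there are $\Gamma,\lambda>0$ and
$k_*\in\mathbb N$ such that, for every large even $n$, there is a list of
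$k_*+2rn$ smooth functions satisfying, with $A:=\lambda\gamma^n$:
\begin{itemize}
\item[(a)] the $i$-th function from the end has $C^j$ norm at most
$\Gamma+C_1A\gamma^{-i/(2r)}$;
\item[(b)] if the load runs through $\ell(t_0)$ and this list on $[t_0,t_1]$,
and $p$ is a solution with $\|p(t_0)\|_\infty,\|\ell(t_0)\|_\infty\leq B$,
then
\[
\big\|A^{-1}\sig(p(t_1))-F_{\nu_j}(\sig(p(t_0)))\big\|_{L^1(U)}\leq4/\nu_j .
\]
\end{itemize}

\claimproof{1} Let $G$ be given by Proposition~\ref{smoothprogram} with
$\nu=\nu_j$. By \eqref{conj}, there are $\lambda>0$, a smooth $Y$, and a
finite sequence of pulses with smooth profiles which maps $X$ to
$Y+\lambda GX$.

We append $rn$ pulses which realize $\Phi_\Omega^n$. Write
$\Phi_\Omega^n=L^\Omega_{\beta_{rn}}\cdots L^\Omega_{\beta_1}$, and let
$X^0:=GX$ and $X^i:=L^\Omega_{\beta_i}X^{i-1}$. For $\|X\|_\infty\leq B$,
Proposition~\ref{smoothprogram} and \eqref{amplify} give
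$\|X^i\|_\infty\leq C\gamma^{i/r}$, with $C$ structural. Hence
$X^i=S_{\beta_i,0}(X^{i-1}-\kappa\gamma^{i/r}n_{\beta_i})$ for a structural
$\kappa$. Put $y_0:=0$ and $y_i:=y_{i-1}+\kappa\gamma^{i/r}n_{\beta_i}$. By
\eqref{conj}, the pulse on the facet $\beta_i$ with profile
$n_{\beta_i}\cdot M(Y+\lambda y_i)$ maps $Y+\lambda(y_{i-1}+X^{i-1})$ to
$Y+\lambda(y_i+X^i)$. The supremum norms of these states and the $C^j$ norm of
this profile are at most $\Gamma'+C'\lambda\gamma^{i/r}$. Here $C'$ is
structural and $\Gamma'$ does not depend on $n$.

Lemma~\ref{realization} turns the whole sequence of pulses into a list
satisfying (a), and gives $\sig(p(t_1))=\sig(Y)+A\,\sig(Gp(t_0))$. Thus (b)
holds as soon as $\|\sig(Y)\|_1\leq A/\nu_j$. This proves the claim.

\smallskip
Set $C_2:=1+C_1\sum_{i\geq1}\gamma^{-i/(2r)}$ and $B:=4C_*C_2$. Starting from
$s_0:=1$ and $k_0:=0$, apply Claim~1 for $j=1,2,\dots$ in turn. Denote its
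constants by $\Gamma_j$ and $A_j$, and put $s_j:=s_{j-1}/A_j$ and
$k_j:=k_{j-1}+k_*+2rn$. Since $A_j$ grows exponentially in $n$, we can take
$n$ so large that
\begin{equation}\label{choice}
A_j\geq2,\qquad k_j\Gamma_j\leq A_j,\qquad
k_j^{\,j}s_j(1+\Gamma_j)\leq1/j .
\end{equation}
Block $j$ is the $j$-th list multiplied by $s_j$. We number its functions from
the end as $\ell_k$, $k_{j-1}<k\leq k_j$. Fix a smooth nondecreasing
$\psi\colon[0,1]\to[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. For
$T/(k+1)\leq t\leq T/k$, define
\[
\ell(t):=\ell_{k+1}+\psi\big(k(k+1)t/T-k\big)(\ell_k-\ell_{k+1}),
\]
and set $\ell(0):=0$. Block $j$ occupies $[t_j,t_{j-1}]$, where
$t_j:=T/(k_j+1)$.

\claim{2} The load $\ell$ is smooth and vanishes to infinite order at $t=0$.

\claimproof{2} It suffices to show that $k^a\|\ell_k\|_{C^a}\to0$ for every
integer $a$. Let $k=k_{j-1}+i$ belong to block $j>a+1$. Then
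$k\leq k_{j-1}(1+i)$. By (a) and \eqref{choice},
\[
k^a\|\ell_k\|_{C^a}\leq\frac1j+\frac{C_1}{j-1}\,
\sup_{i\geq1}\,(1+i)^a\gamma^{-i/(2r)},
\]
which tends to $0$ as $j\to\infty$. This proves the claim.

\smallskip
Suppose now that $p$ solves \eqref{P} on $[0,t_*]$. By (a) and \eqref{choice},
the supremum norms of the functions in block $j$ add up to at most
$C_2s_{j-1}$. Therefore
\[
\sum_{k>k_j}\|\ell_k\|_\infty\leq2C_2s_j,\qquad
\int_0^{t_j}\|\dot\ell\|_\infty\,dt\leq4C_2s_j .
\]
For large $j$, Lemma~\ref{apriori} gives
$\|p(t_j)\|_\infty,\|\ell(t_j)\|_\infty\leq Bs_j$. Since $K$ is a cone, (b)
applies to $p/s_j$. So the functions $x_j:=\sig(p(t_j))/s_j$ satisfy
\[
\|x_{j-1}-F_{\nu_j}(x_j)\|_{L^1(U)}\leq4/\nu_j .
\]
By Lemma~\ref{test}, $d_{\nu_j}(x_{j-1})\leq10/\nu_j$ for all large $j$. It
follows that $d_{\nu_j}(x_j)\leq d_{\nu_{j+1}}(x_j)\leq10/\nu_j^3$. Using
Lemma~\ref{test} again, we get $\|x_{j-1}-x_j\|_{L^1(U)}\leq44/\nu_j$. Hence
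$x_j\to x$ in $L^1(U)$, and for every $i$,
\[
d_{\nu_i}(x)=\lim_{j}d_{\nu_i}(x_j)\leq\lim_jd_{\nu_j}(x_j)=0 .
\]
Thus $|x|=1$ a.e. on $U$, while $x$ has integral zero over every dyadic
subinterval of $U$. This contradicts Lebesgue's differentiation theorem.
\end{proof}

\begin{remark}\label{polyhedra}
The theorem applies to yield sets with a positive yield stress. Let $K'$ be a
convex polyhedron with $0$ in its interior, which coincides with $\sigma_0+K$
near a point $\sigma_0$. First let the load run through the constants $0$ and
$\sigma_0$, arriving at time $t_0$ with all derivatives zero. Then continue
with $\sigma_0+\ell(t-t_0)$. The solution is $p=0$ up to $t_0$. By
Lemma~\ref{apriori}, any continuation would see only $\sigma_0+K$ for a short
time. Hence there is no continuation beyond $t_0$.
\end{remark}

\section{Applications to elastoplastic rods}\label{sec-appl}

\subsection{Corners with two facets}

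Let $m=2$ and let $K$ have two facets. Then $n_1,n_2$ are linearly
independent, and we write $p=\Lambda_1n_1+\Lambda_2n_2$. The modulus
$h_{\alpha\beta}:=n_\alpha\cdot Hn_\beta$ measures how much slip on the facet
$\beta$ hardens the facet $\alpha$. Positive definiteness implies that the
determinant of $(h_{\alpha\beta})$ is positive. Existence is decided by the
permanent.

\begin{theorem}\label{two}
Assume $(\H^K)$ with $m=2$ and two facets. For any stiffness $E$, the
following assertions are equivalent:
\begin{itemize}
\item[(i)] $h_{11}h_{22}+h_{12}h_{21}\geq0$;
\item[(ii)] $(\H^{\rm u})$ holds;
\item[(iii)] \eqref{P} has a solution on $[0,T]$ for every admissible load;
\item[(iv)] for every $C^\infty$ load with $\ell(0)=0$, problem \eqref{P} has
a solution on $[0,t_*]$ for some $t_*>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{compactness} gives (ii)$\Rightarrow$(iii), and
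(iii)$\Rightarrow$(iv) is clear.

The implication (i)$\Rightarrow$(ii) is known \cite{HR,BB}; we give a short
proof. Let $y_1n_1+y_2n_2$ be the difference of two solutions. Complementarity
on each facet gives $\dot y_\alpha(h_{\alpha1}y_1+h_{\alpha2}y_2)\leq0$. After
multiplying $y_2$ by a positive constant, this reads
\[
\dot y_1(y_1+ay_2)\leq0,\qquad\dot y_2(y_2+by_1)\leq0,
\]
with $|a|,|b|\leq1$ and $ab=h_{12}h_{21}/(h_{11}h_{22})<1$. Let
$\vartheta:=\max\{|y_1|,|y_2|\}$. Where $\vartheta>0$, there is $\alpha$ with
$|y_\alpha|=\vartheta$ whose bracket is nonzero and has the sign of
$y_\alpha$. Indeed, this is clear if $|y_1|\neq|y_2|$, and otherwise the two
brackets cannot both vanish because $ab\neq1$. Since $\dot\vartheta$ equals
the derivative of $|y_\alpha|$ a.e. on $\{|y_\alpha|=\vartheta\}$, we get
$\dot\vartheta\leq0$ a.e. Thus $\vartheta=0$.

Finally, assume that (i) fails. We verify the assumptions of
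Theorem~\ref{main}. Since $h_{12}h_{21}<0$, $(\H_1)$ holds. The eigenvalues of
$\Pi_1\Pi_2$ are $0$ and $-\gamma$, where
$\gamma:=-h_{12}h_{21}/(h_{11}h_{22})>1$. This is $(\H_2)$. Let $\gamma_\mu$
be the corresponding number for $H+\mu E$, with $\mu>0$. By positive
definiteness, $\gamma_\mu>-1$. With $e_{\alpha\beta}:=n_\alpha\cdot En_\beta$,
one has
\[
\frac{\gamma_\mu}{\gamma}
=\frac{(1+\mu e_{12}/h_{12})(1+\mu e_{12}/h_{21})}
{(1+\mu e_{11}/h_{11})(1+\mu e_{22}/h_{22})} .
\]
Now $|h_{12}+h_{21}|\leq2\sqrt{h_{11}h_{22}}$,
$|e_{12}|\leq\sqrt{e_{11}e_{22}}$ and $h_{12}h_{21}<-h_{11}h_{22}$. So the
numerator is at most $1+2\mu\sqrt{e_{11}e_{22}/(h_{11}h_{22})}$, which is
smaller than the denominator. Hence $|\gamma_\mu|<\gamma$, and $(\H_3)$ holds.
By Theorem~\ref{main}, (iv) fails.
\end{proof}

For instance, existence fails for $K=(-\infty,0]^2$, $E=\Id$ and
$H=\left(\begin{smallmatrix}1&a\\-a&1\end{smallmatrix}\right)$ exactly when
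$|a|>1$.

\subsection{Arbitrarily weak asymmetry}

\begin{theorem}\label{symmetry}
Let $m\geq3$ and let $H$ be positive definite.
\begin{itemize}
\item[(i)] If $H$ is symmetric, then \eqref{P} has a solution for every cone
satisfying $(\H^K)$, every stiffness and every admissible load.
\item[(ii)] If $H$ is not symmetric, there is a cone satisfying $(\H^K)$ with
the following property. For every stiffness $E_0$ and all sufficiently large
$\kappa$, the conclusion of Theorem~\ref{main} holds with $E=\kappa E_0$.
\end{itemize}
\end{theorem}

\begin{proof}
Assertion (i) is classical. It also follows from Theorem~\ref{compactness},
since $y\cdot Hy$ is nonincreasing along the difference $y$ of two solutions
of the problem in $(\H^{\rm u})$.

For (ii), by Remark~\ref{stiff} it suffices to find a cone satisfying
$(\H^K)$, $(\H_1)$ and $(\H_2)$. After a linear change of the strain variable
and the dual change of the stress variable, the symmetric part of $H$ is
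$\Id$. The skew part is not zero. So there are $\epsilon>0$ and an orthonormal
basis $f_1,\dots,f_m$ such that the plane spanned by $f_1,f_2$ and its
orthogonal complement are invariant under $H$, and $H=\Id+\epsilon\mathsf J$
on that plane. Here $\mathsf Jf_1=f_2$ and $\mathsf Jf_2=-f_1$.

Choose $r$ so large that $g:=\cos(\pi/r)+\epsilon\sin(\pi/r)>1$, and set
\[
b_\alpha:=\cos(\pi\alpha/r)f_1-\sin(\pi\alpha/r)f_2,\qquad
v_\alpha:=\mathsf Jb_\alpha+\epsilon b_\alpha .
\]
The projection associated with the normal $b_\alpha$ fixes $f_3,\dots,f_m$,
and maps a vector $x$ of the plane to $(\mathsf Jb_\alpha\cdot x)v_\alpha$. In
particular, it maps $v_{\alpha-1}$ to $g\,v_\alpha$. Since $v_r=-v_0$, the
product of these projections for $\alpha=1,\dots,r$ has the simple eigenvalue
$-g^r$, and its other eigenvalues are $0$ and $1$. Thus $(\H_2)$ holds for all
normals $n_1,\dots,n_r$ close enough to $b_1,\dots,b_r$.

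For small $\delta>0$, take as normal directions $b_\alpha+\delta f_3$,
$\alpha=1,\dots,2r$, and $f_4,\dots,f_m$. They satisfy $(\H^K)$, with points
on the facets given by positive multiples of
\[
b_\alpha-\frac{f_3}{\delta}-\sum_{i\geq4}f_i
\qquad\text{and}\qquad
f_k-\sum_{i\geq3}f_i\quad(k\geq4),
\]
respectively. They also span $\R^m$. These properties and $(\H_2)$ persist
under small perturbations of the normals. A generic perturbation makes every
$n_\alpha\cdot Hn_\beta$ nonzero, which gives $(\H_1)$.
\end{proof}

\begin{remark}
Let $M_s$ and $M_a$ be the symmetric and skew parts of $M$. For the inner
product $\langle M_s\cdot,\cdot\rangle$ on $\H$, problem \eqref{P} is the
sweeping process by the closed convex sets
$M_s^{-1}(\ell(t)-M_ap-\mathcal K)$. Their Lipschitz constant in $p$ is at
most $\|M_s^{-1/2}M_aM_s^{-1/2}\|$. By Theorem~\ref{symmetry}, nonexistence
under pointwise constraints therefore occurs with arbitrarily small Lipschitz
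constants, and without any perturbation or Volterra term.
\end{remark}

\end{document}
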